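# Nonconvex TV^q-Models: A Short Proof of Superlinear Convergence of the Trust-Region Regularized Newton Solver under Corrected Hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract.** The local convergence theorem of Hintermüller and Wu for their regularized primal-dual Newton method is revisited. Superlinear convergence to a stationary point with positive definite B-Hessians is derived from Taylor's formula and one induction, under the usual conventions on the line search and the inner loop. The result covers every run that starts sufficiently near the primal-dual solution. It also covers every primal-dual convergent run whose trust-region radius does not tend to zero, a condition that is automatic if no pixel of the limit lies on the Huber threshold. The original statement assumes primal convergence only. Two examples show that it is false in that form: neither dual convergence nor the radius condition can be omitted. With two one-line safeguards in the algorithm, primal convergence does suffice.

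## 1 Introduction

Penalizing the $q$-th power of the image gradient, $0<q<1$, favors restorations with sharp edges, but the resulting problem is neither convex nor smooth. Hintermüller and Wu [6] smooth the penalty by a Huber function and apply a primal-dual Newton method, building on [4]. Their Newton matrix contains a regularizing term whose weight is controlled by a trust region. The method was developed further in [7, 5].

The main result, [6, Theorem 3.10], asserts that if the iterates converge to a stationary point at which all B-Hessians are positive definite, then they converge superlinearly. The proof uses Cauchy-point estimates, a characterization of trust-region minimizers, an eigenvalue analysis of the regularizer, a contraction argument for the inner loop, the Dennis–Moré condition and semismooth Newton theory.

We give a proof that needs none of these tools. Near the solution the trust region is inactive, so the step is a pure Newton step. Such a step is accepted, does not shrink the radius and leads closer to the solution. The situation therefore repeats itself.

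The statement of [6] has to be corrected first, because **it is false as printed**. Its proof uses convergence of the dual variable, which is a hypothesis of [6, Lemma 3.8] but not of the theorem. It also derives a lower bound on the radius from the expansion [6, (47)], which can fail when a step crosses the Huber threshold. Each gap leads to a counterexample. Our theorem assumes no more than these two properties, so it covers every run for which the original argument is valid. In addition, it shows that the regularization weight is eventually zero and that the primal-dual pair converges quadratically. All comparisons refer to the 2011 report; we have not examined the proofs in its journal version or in [7].

The ingredients have well-known precedents. Treating Newton's method one smooth piece at a time goes back to Kojima and Shindo [10]. Expanding about the solution to obtain the unit step is the idea of Facchinei [3]; see [9, Appendix B] for a recent version that includes the curvature condition. For smooth objectives it is classical that the reduction ratio tends to one; see, e.g., [11, Theorem 4.8]. A minimal radius is a standard safeguard in nonsmooth trust-region methods [8]. None of these results is invoked below.

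Section 2 recalls the model and the algorithm. Section 3 contains the complete convergence proof. The counterexamples, which the proof does not need, are in Section 4.

## 2 The Huberized TV^q-model and its solver

For a pixel $i\in\Omega$, let $G_iu\in\mathbb R^2$ be the discrete gradient of $u\in\mathbb R^{|\Omega|}$ at $i$. With $\mu\ge0$ and $\alpha,\gamma,\lambda_i>0$, the objective is

$$f(u)=\sum_{i\in\Omega}\Big(\frac\mu2|G_iu|^2+\alpha\varphi(|G_iu|)+\frac{\lambda_i}2|(Ku-z)_i|^2\Big),\qquad
\varphi(s)=\begin{cases}\frac1qs^q-(\frac1q-\frac12)\gamma^q,&s>\gamma,\\ \frac12\gamma^{q-2}s^2,&s\le\gamma.\end{cases}$$

Let $A=\mu\sum_iG_i^\top G_i+K^\top\operatorname{diag}(\lambda)K$. The gradient of $\varphi(|\cdot|)$ is the Lipschitz map

$$P(x)=\max(|x|,\gamma)^{q-2}x,$$

so $\nabla f$ has a Lipschitz constant $L$. The set $\partial_B^2f(u)$ of B-Hessians consists of all limits of $\nabla^2f(u')$ as $u'\to u$ through points at which this Hessian exists.

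Given $u$ and a dual variable $p=(p_i)$, $p_i\in\mathbb R^2$, put $x_i=G_iu$ and $m_i=\max(|x_i|,\gamma)$. Let $\chi_i=1$ if $|x_i|>\gamma$ and $\chi_i=0$ otherwise. Let $p_i^+$ be the projection of $p_i$ onto the disc of radius $m_i^{q-1}$ about the origin. The method uses $g=\nabla f(u)$ and

$$
\begin{aligned}
R&=\frac\alpha2\sum_i\chi_im_i^{-2}\,G_i^\top\big(p_i^+x_i^\top+x_i(p_i^+)^\top\big)G_i,\qquad S=R+\varepsilon I,\\
H&=A+\alpha\sum_im_i^{q-2}G_i^\top G_i-(2-q)R .
\end{aligned}\tag{1}
$$

These are the matrices $R_+$, $R_{+,\varepsilon}$ and $H_+$ of [6]. For a direction $d$ and a weight $\beta$, the full dual step leads to

$$\hat p_i=P(x_i)+\big(m_i^{q-2}I-(2-q-\beta)\chi_im_i^{-2}p_ix_i^\top\big)G_id.\tag{2}$$

The actual and predicted reductions are

$$\operatorname{ared}=f(u)-f(u+d),\qquad\operatorname{pred}=-g^\top d-\tfrac12d^\top Hd.$$

**Algorithm 2.1** ([6, Algorithm 3.6]). Fix $c,\varepsilon,\epsilon_d>0$, $\beta_{\max}\in[1-q,2-q]$, $0<\rho_1\le\rho_2<1$, $0<\kappa_1<1<\kappa_2$, $0<\tau_1<\frac12$ and $\tau_1<\tau_2<1$. One iteration updates $u$, $p$, the weight $\beta\ge0$ and the radius $\sigma>0$ as follows.

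1. Solve $(H+\beta S)d=-g$.
2. If $-g^\top d<\epsilon_d\|g\|\|d\|$, set $\beta:=\beta_{\max}$ and return to Step 1.
3. If $\beta=\beta_{\max}$ and $d^\top Sd>\sigma^2$, set $\sigma:=(d^\top Sd)^{1/2}$ and go to Step 5.
4. Replace $\beta$ by the projection of $\beta+(d^\top Sd-\sigma^2)/(2c)$ onto $[0,\beta_{\max}]$. Return to Step 1 unless the inner stopping rule is met.
5. Let $\rho=\operatorname{ared}/\operatorname{pred}$. Multiply $\sigma$ by $\kappa_1$ if $\rho<\rho_1$, and by $\kappa_2$ if $\rho>\rho_2$.
6. Find $a>0$ with
$$f(u+ad)\le f(u)+\tau_1a\,g^\top d,\qquad\nabla f(u+ad)^\top d\ge\tau_2\,g^\top d,\tag{3}$$
and set $u:=u+ad$, $p:=(1-a)p+a\hat p$.

We write $u^k,p^k,\sigma^k$ for the values at the start of iteration $k$, $\beta^k,d^k$ for the weight and direction of its last solve, and $a^k$ for its step size. As in [6], we consider runs that generate an infinite sequence, with $g^k\ne0$.

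The line search and the inner stopping rule are not fully specified in the algorithm of [6]. The proof there relies on the following conventions, which we also adopt.

- **(L)** The line search returns $a=1$ whenever this value satisfies (3).
- **(T)** For a fixed $\nu\in(0,1]$, the inner loop ends with $\beta^k=0$ or $(d^k)^\top S^kd^k\ge\nu(\sigma^k)^2$.

Condition (T) is a relaxed form of the complementarity condition [6, (35)] of the trust-region subproblem. Arbitrary stopping rules are treated in Corollary 3.5.

Global convergence follows from Zoutendijk's classical argument. The second inequality in (3) gives $La\|d\|^2\ge(1-\tau_2)(-g^\top d)$. The first one and Step 2 then give

$$f(u^k)-f(u^{k+1})\ge\tau_1(1-\tau_2)\epsilon_d^2\|g^k\|^2/L.$$

Since $f\ge0$, it follows that $g^k\to0$.

## 3 Superlinear convergence

Throughout this section, $\nabla f(u^*)=0$ and all elements of $\partial_B^2f(u^*)$ are positive definite. We put

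$$p_i^*=P(G_iu^*),\qquad e=u-u^*,\qquad r=\|e\|+\|p-p^*\|.$$

All $O$-terms are uniform as $r\to0$.

### 3.1 One step near the solution

**Lemma 3.1.** *There is $c_0>0$ such that, for small $r$, the matrices $H$ and $S$ are bounded, $H\succeq c_0I$, $S\succeq0$, and*

$$g=He+O(r\|e\|),\qquad f(u)-f(u^*)=\tfrac12e^\top He+O(r\|e\|^2).\tag{4}$$

*Proof.* At each pixel, take the branch of $\varphi(|\cdot|)$ that is valid at $x_i$. Its Hessian there is

$$W_i=m_i^{q-2}I-(2-q)\chi_im_i^{-2}P(x_i)x_i^\top .$$

For small $r$, this branch is smooth on a fixed ball about $G_iu^*$ and has the same value and gradient at $G_iu^*$ as $\varphi(|\cdot|)$. Indeed, either it is the branch valid near $G_iu^*$, or $|G_iu^*|=\gamma$, where the two branches agree to first order. With $V(u)=A+\alpha\sum_iG_i^\top W_iG_i$, Taylor's formula therefore gives

$$
\begin{gathered}
P(x_i)-p_i^*=W_iG_ie+O(\|e\|^2),\\
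g=Ve+O(\|e\|^2),\qquad f(u)-f(u^*)=\tfrac12e^\top Ve+O(\|e\|^3).
\end{gathered}\tag{5}
$$

We have $p_i=P(x_i)+O(r)$. The projection is nonexpansive and fixes $P(x_i)$, so also $p_i^+=P(x_i)+O(r)$. Replacing $p_i^+$ by $P(x_i)$ in (1) turns $H$ into $V$ and makes $R$ positive semidefinite. Hence

$$H=V+O(r),\qquad S\succeq(\varepsilon-O(r))I.\tag{6}$$

It remains to bound $V$ from below. For $t<1$ close to $1$, the image $tu$ has the same $\chi_i$ as $u$ and no pixel on the threshold. Thus $V(u)=\lim_{t\uparrow1}\nabla^2f(tu)$. Every cluster point of the bounded matrices $V(u)$ as $u\to u^*$ therefore lies in $\partial_B^2f(u^*)$. Hence $V$ is uniformly positive definite near $u^*$. □

For small $r$ and any $\beta\ge0$, the direction of Step 1 now satisfies $-g^\top d\ge d^\top Hd\ge c_0\|d\|^2$. Consequently

$$\|d\|=O(\|e\|),\qquad\operatorname{pred}\ge\tfrac12c_0\|d\|^2.\tag{7}$$

**Lemma 3.2.** *Let $\beta=0$, $e\ne0$, and let $r$ be small. Then $\rho\ge\rho_1$, the step size $a=1$ satisfies (3), and*

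$$\|u+d-u^*\|+\|\hat p-p^*\|=O(r\|e\|).$$

*Proof.* By (4), $e+d=H^{-1}(He-g)=O(r\|e\|)$. By (2) and (5),

$$\hat p_i=P(x_i)+(W_i+O(r))G_id=p_i^*+O(r\|e\|).$$

Since $\nabla f$ is Lipschitz and vanishes at $u^*$, we have $\nabla f(u+d)=O(r\|e\|)$ and $f(u+d)-f(u^*)=O(r^2\|e\|^2)$. With $E=e^\top He\ge c_0\|e\|^2$, it follows from (4) that

$$\operatorname{ared}=(\tfrac12+O(r))E,\qquad 2\operatorname{pred}=-g^\top d=(1+O(r))E,\qquad\nabla f(u+d)^\top d=O(r)E.$$

The claims follow because $\rho_1<1$, $\tau_1<\frac12$ and $\tau_2>0$. □

### 3.2 The convergence theorem

**Theorem 3.3 (Local convergence).** *Let $\nabla f(u^*)=0$ and let all elements of $\partial_B^2f(u^*)$ be positive definite. Consider a run of Algorithm 2.1 with (L) and (T) that satisfies one of the following conditions:*

*(a) $(u^0,p^0)$ lies in a sufficiently small neighborhood of $(u^*,p^*)$, which depends on $\sigma^0$;*

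*(b) $(u^k,p^k)\to(u^*,p^*)$, and $\sigma^k$ does not tend to zero;*

*(c) $(u^k,p^k)\to(u^*,p^*)$, and $|G_iu^*|\ne\gamma$ for all $i$.*

*Then $r_k\to0$, and there is a constant $C$ such that for all large $k$*

$$\beta^k=0,\qquad a^k=1,\qquad r_{k+1}\le Cr_k\|u^k-u^*\|.\tag{8}$$

*In particular, $\|u^{k+1}-u^*\|=o(\|u^k-u^*\|)$, and $(u^k,p^k)$ converges Q-quadratically.*

*Proof.* Fix $\bar\sigma>0$, let $\bar r>0$ be sufficiently small depending on $\bar\sigma$, and suppose that

$$\sigma^k\ge\bar\sigma,\qquad r_k\le\bar r.\tag{9}$$

By (7), $(d^k)^\top S^kd^k<\nu\bar\sigma^2$, so (T) forces $\beta^k=0$, and Step 4 leaves the weight at zero. Lemma 3.2 and (L) give $\sigma^{k+1}\ge\sigma^k$, $a^k=1$ and

$$r_{k+1}\le Cr_k\|e^k\|\le r_k/2.$$

Thus (9) holds for $k+1$. By induction, the conclusion follows once (9) holds for a single $k$. This settles (a) and (b).

In case (c), $f$ is smooth near $u^*$ and $V=\nabla^2f$ there. By (7), $d^k\to0$, so Taylor's formula and (6) give $\operatorname{ared}-\operatorname{pred}=o(\|d^k\|^2)$. By (7) again, $\rho^k\to1$. Hence $\sigma^k$ is eventually nondecreasing, and (b) applies. □

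### 3.3 Safeguards and truncated inner loops

Two small changes to the algorithm make primal convergence sufficient, as claimed in [6]. Neither affects the global convergence argument.

**Corollary 3.4.** *Modify Algorithm 2.1 by raising $\sigma$ to a fixed $\sigma_{\min}>0$ whenever it falls below this value, and by setting $p_i^{k+1}=P(G_iu^{k+1})$ whenever $a^k\ne1$. Under (L) and (T), every run with $u^k\to u^*$ satisfies the conclusions of Theorem 3.3.*

*Proof.* If $a^k=1$, then $d^k=u^{k+1}-u^k$, and (2) gives

$$\|p^{k+1}-p^*\|\le o(1)\,(1+\|p^k-p^*\|).$$

The same bound holds after a reset. Thus $(p^k)$ is bounded and tends to $p^*$. The proof of case (b) now applies unchanged. □

The experiments in [6] use a single pass of the inner loop, which need not satisfy (T). This variant is covered provided Step 2 does not keep resetting the weight, as is tacitly assumed in [6, Lemma 3.9].

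**Corollary 3.5.** *Assume (L), allow any inner stopping rule, and let $(u^k,p^k)\to(u^*,p^*)$. Suppose that $\inf_k\sigma^k>0$ or that $|G_iu^*|\ne\gamma$ for all $i$. If Step 2 resets the weight only finitely often, then (8) holds for all large $k$. The last condition is automatic when $\epsilon_d$ is sufficiently small.*

*Proof.* The argument for $\rho^k\to1$ in case (c) did not use (T), so in both cases $\sigma^k\ge\bar\sigma>0$. By (7), every trial direction eventually satisfies $d^\top Sd\le\bar\sigma^2/2$. Each iteration then reaches Step 4, and each pass lowers $\beta$ by at least $\bar\sigma^2/(4c)$ or sets it to zero. After finitely many passes $\beta$ stays zero, and Lemma 3.2 applies.

Finally, if $C_0$ bounds $\|H+\beta S\|$ for small $r$ and $0\le\beta\le\beta_{\max}$, then $-g^\top d\ge(c_0/C_0)\|g\|\|d\|$. So $\epsilon_d\le c_0/C_0$ suffices. □

## 4 Two warning examples

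Both examples satisfy the hypotheses of [6, Theorem 3.10], as well as (L) and (T), and converge only linearly. They use the values $\tau_1=0.1$, $\tau_2=0.9$ and $\rho_1=\kappa_1=\frac14$ of [6], with $\alpha=\lambda_i=1$.

The theory in [6] does not fix the discrete gradient. We take a row of $n+1$ pixels with forward differences and a Neumann boundary: $G_iu=(u_{i+1}-u_i,0)$ for $i\le n$, and $G_{n+1}=0$. In this section $x\in\mathbb R^n$ is the vector of differences.

Given a positive definite $\tilde A\in\mathbb R^{n\times n}$, define $A$ by

$$u^\top Au=x^\top\tilde Ax+\Big(\sum_iu_i\Big)^2.$$

For small $\mu>0$ this is realized by the invertible matrix $K=(A-\mu\sum_iG_i^\top G_i)^{1/2}$. A suitable $z$ then makes any prescribed $u^*$ stationary. Constant images are eigenvectors of $H$ and $S$. Hence, if $u^0$ has the same mean as $u^*$, so do all iterates, and we may work in the variable $x$.

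**Example 4.1 (The dual variable may diverge).** Let $n=1$, $\gamma=\frac12$, $x^*=1$, $h=(2-q)/29$ and $\tilde A=h+1-q$. Then $f$ is smooth near $x^*$ and $f''(x^*)=h>0$. Let the line search try $a=1,2,4,\dots$ in this order. Start with weight $0$, radius $1$, $x^0\ne1$ close to $1$, and dual value $p^0=(0,M)$ at the first pixel, with $M$ large.

We show by induction that the weight stays zero, $\sigma^k\ge1$, $|x^k-1|$ decreases, and the components of $p^k$ satisfy

$$|p_y^k|\ge2^kM,\qquad|p_x^k/p_y^k|\le5(1-2^{-k})/M.\tag{10}$$

Under (10), the first component of $p^+$ is $O(1/M)$. Up to arbitrarily small relative errors, we therefore have

$$H\approx\tilde A+1=30h,\qquad d\approx-(x-1)/30,\qquad\rho\approx59/30.$$

So the weight stays zero and the radius does not decrease. To the same accuracy, (3) reads $1-a/60\ge0.1$ and $1-a/30\le0.9$. The line search returns $a=4$, and

$$x^{k+1}-1\approx\tfrac{13}{15}(x^k-1).$$

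By (2),

$$p^{k+1}=-\big(3+4(2-q)d/x\big)p^k+4x^{q-2}(x+d)\,(1,0).$$

The factor of $p^k$ has modulus at least $2$, and the last term has length at most $5$. This gives (10) for $k+1$. The convergence is linear although the radius is bounded below.

**Example 4.2 (The radius may collapse).** We construct a run with $(u^k,p^k)\to(u^*,p^*)$ in which $a^k=1$ and $\beta^k=\beta_{\max}$ for all $k$. Step 4 is never reached, so the inner stopping rule plays no role.

*A Newton cycle.* Newton's method can cycle on strongly convex piecewise quadratic functions [1]. We adapt the data of an active-set example recalled from [2]:

$$Q_0=\frac1{20}\begin{pmatrix}4&5&-5\\5&9&-5\\-5&-5&7\end{pmatrix},\qquad v_0=\frac1{20}\begin{pmatrix}2\\1\\-3\end{pmatrix}.$$

The leading minors of $20Q_0$ are $4,11,2$, so $Q_0\succ0$. Let $D(w)$ be the diagonal matrix with entry $1$ where $w$ is negative and $0$ elsewhere. Direct multiplication shows that

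$$w_0=\tfrac1{111}(133,-61,1),\qquad w_1=-\tfrac1{31}(7,1,19),\qquad w_2=\tfrac1{8521}(523,59,-839)$$

satisfy $(Q_0+D(w_j))w_{j+1}=v_0$, with indices modulo $3$. We use three copies in different phases:

$$Q=Q_0\oplus Q_0\oplus Q_0,\qquad v=(v_0,v_0,v_0),\qquad y_j=(w_j,w_{j+1},w_{j+2}).$$

Then $(Q+D(y_j))y_{j+1}=v$.

*A homogeneous model.* For $\xi=(s,y)\in\mathbb R\times\mathbb R^9$, put

$$F(\xi)=\tfrac12\xi^\top B\xi+\tfrac12\|\min(y,0)\|^2,\qquad B=\begin{pmatrix}b&-v^\top\\-v&Q\end{pmatrix}.$$

By symmetry, the numbers $v^\top y_j$, $F_0=F(1,y_j)$ and

$$\delta=\tfrac12(y_{j+1}-y_j)^\top(Q+D(y_j))(y_{j+1}-y_j)>0$$

do not depend on $j$. Choose $b$ so large that $B\succ0$, $b>v^\top y_j$ and

$$t:=\big(7F_0/(7F_0+2\delta)\big)^{1/2}>\tfrac12.$$

Define $\ell>0$ by $t=\ell/(\ell+b-v^\top y_j)$.

Let the model step $\xi\mapsto\xi'=\xi+d$ minimize the quadratic Taylor polynomial of $F$ at $\xi$ plus $\frac\ell2(s'-s)^2$. If $y$ has the signs of $y_j$, the optimality conditions are

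$$(Q+D(y_j))y'=s'v,\qquad bs'-v^\top y'+\ell(s'-s)=0.$$

Hence

$$\xi'=ts\,(1,y_{j+1}).\tag{11}$$

At $\xi=s(1,y_j)$ with $s>0$, we obtain

$$\operatorname{ared}=(1-t^2)F_0s^2,\qquad\operatorname{pred}=\operatorname{ared}+t^2\delta s^2,\qquad\rho=\tfrac29<\rho_1.$$

Moreover $\operatorname{pred}\le-g^\top d\le2\operatorname{pred}$, where $g=\nabla F(\xi)$. Together with the convexity of $F$, this gives

$$\operatorname{ared}\ge\tfrac19(-g^\top d),\qquad\nabla F(\xi')^\top d\ge-\operatorname{ared}\ge\tfrac29\,g^\top d.$$

Thus $a=1$ satisfies (3) strictly. By continuity and homogeneity, there is $\eta>0$ such that on each cone

$$\mathcal C_j=\{(s,y):s>0,\ \|y/s-y_j\|\le\eta\}$$

the signs of $y$ are constant, and both $\rho<\rho_1$ and (3) with $a=1$ hold with uniform relative margins. By (11), the model step maps all of $\mathcal C_j$ to the axis of $\mathcal C_{j+1}$.

*Realization.* Let $n=10$, $\gamma=1$, $x^*=(1,\dots,1)$ and $\beta=\beta_{\max}=1-q$. Define the coordinates $\xi$ and the matrix $\tilde A$ by

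$$x-x^*=\big(\sqrt{\ell/\beta}\,s,\ y\big),\qquad(x-x^*)^\top\tilde A(x-x^*)=\xi^\top B\xi+\beta\|x-x^*\|^2.$$

The one-sided second derivatives of $\varphi$ at $1$ are $1$ and $-\beta$. In the variable $\xi$, every B-Hessian at $x^*$ is therefore $B$ plus a nonnegative diagonal matrix, and is positive definite. On the cones, in the same variable,

$$
\begin{aligned}
f-f(u^*)&=F+\tfrac\beta2\|\min(y,0)\|^2+O(s^3),\\
H&=B+(1+\beta)\big(0\oplus D(y)\big)+O(r),\\
\beta S&=\ell\oplus\beta\big(I-D(y)\big)+O(r+\varepsilon).
\end{aligned}
$$

The first remainder has gradient $O(s^2)$, and the constants may depend on $\beta$.

Choose first $\beta$ small, that is, $q$ close to $1$, and then $\varepsilon$ and $r$ small. After scaling by $s$, the step of the algorithm with weight $\beta$ is then uniformly as close to the model step as we wish. It therefore maps $\mathcal C_j$ into $\mathcal C_{j+1}$, has $a=1$ and $\rho<\rho_1$, and satisfies

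$$s'/s\approx t,\qquad\beta\,d^\top Sd\approx\ell(1-t)^2s^2,\tag{12}$$

with arbitrarily small relative errors. By (2), the new dual error is $O(s)$. Hence $r$ stays small if we start in $\mathcal C_0$ with $s$ small and $p^0=p^*$. Step 2 never intervenes when $\epsilon_d$ is small, because $H+\beta S$ is bounded and uniformly positive definite.

Start with weight $\beta_{\max}$ and with $\sigma^0$ so small that Step 3 is taken. Whenever iteration $k$ takes Step 3, (12) and $t>\frac12$ give

$$\sigma^{k+1}=\tfrac14\big((d^k)^\top S^kd^k\big)^{1/2}<\big((d^{k+1})^\top S^{k+1}d^{k+1}\big)^{1/2},$$

where $d^{k+1}$ is computed with weight $\beta_{\max}$. So iteration $k+1$ takes Step 3 as well, and the weight never changes. Finally, $\|u^k-u^*\|$ is comparable to $s_k$, and $s_{k+1}/s_k$ stays close to $t\in(\frac12,1)$. The iterates converge, but not superlinearly.

## 5 Conclusion

The superlinear convergence of the method rests on one fact: near the primal-dual solution, a pure Newton step passes both the ratio test and the line search, even if it crosses the Huber threshold. Regularized steps can fail the ratio test there indefinitely, and long line-search steps can destabilize the dual variable. For these reasons primal convergence alone does not suffice for the original algorithm. Under (L) and (T), it does suffice once a minimal radius and a dual reset are added.

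## References

[1] N. F. Armijo, Y. Bello-Cruz, and G. Haeser, *On the convergence of iterative schemes for solving a piecewise linear system of equations*, arXiv:2206.06945, 2022.

[2] F. E. Curtis, Z. Han, and D. P. Robinson, *A globally convergent primal-dual active-set framework for large-scale convex quadratic optimization*, Comput. Optim. Appl., 60 (2015), pp. 311–341.

[3] F. Facchinei, *Minimization of SC¹ functions and the Maratos effect*, Oper. Res. Lett., 17 (1995), pp. 131–137.

[4] M. Hintermüller and G. Stadler, *An infeasible primal-dual algorithm for total bounded variation-based inf-convolution-type image restoration*, SIAM J. Sci. Comput., 28 (2006), pp. 1–23.

[5] M. Hintermüller, T. Valkonen, and T. Wu, *Limiting aspects of non-convex TV^φ models*, arXiv:1412.7572, 2014.

[6] M. Hintermüller and T. Wu, *Nonconvex TV^q-models in image restoration: Analysis and a trust-region regularization based superlinearly convergent solver*, SFB-Report 2011-026, Graz, 2011. Journal version: SIAM J. Imaging Sci., 6 (2013), pp. 1385–1415.

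[7] M. Hintermüller and T. Wu, *A superlinearly convergent R-regularized Newton scheme for variational models with concave sparsity-promoting priors*, Comput. Optim. Appl., 57 (2014), pp. 1–25.

[8] H. Jiang, M. Fukushima, L. Qi, and D. Sun, *A trust region method for solving generalized complementarity problems*, SIAM J. Optim., 8 (1998), pp. 140–157.

[9] S. Kazemdehbashi, Y. Liu, and B. S. Mordukhovich, *Nonmonotone coderivative-based Newton methods for nonsmooth optimization with machine learning applications*, arXiv:2610.09364, 2026.

[10] M. Kojima and S. Shindo, *Extension of Newton and quasi-Newton methods to systems of PC¹ equations*, J. Oper. Res. Soc. Japan, 29 (1986), pp. 352–375.

[11] J. Rieussec and F. Bastin, *Structural conditions on trust-region radius updates. Part II: second-order convergence and asymptotic radius behaviour*, arXiv:2610.26137, 2026.
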